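# Reconstruction of Gene Regulatory Networks by alternating recommendation and confirmation: exact recovery and nearly matching low-degree limits in a Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene Regulatory Networks (GRNs) are usually inferred by combining expression data with an incomplete prior network. In NetREX-CF, a recommendation system proposes edges, an expression model screens them, and the surviving edges improve the next recommendations. This raises a basic question: how much of a network can such feedback recover, and from how many experiments?

We answer it, up to polylogarithmic factors, in a Gaussian Network Component Analysis model. Edges are weak and randomly signed, transcription factors (TFs) have independent activities and one noisy readout each, and each gene has polylogarithmically many regulators. For any prior under which genes are independent, a min–max formula assigns a bottleneck value $\tau_j$ to each TF $j$. With edge strength $\rho$, about $1/(\rho^2\tau_j)$ experiments let a polynomial-time recommend-and-confirm loop recover all targets of $j$ exactly. This guarantee assumes that the prior distribution is given explicitly, and that either target sets are smaller than the number of experiments or TFs are sufficiently few. With fewer experiments, no low-degree polynomial improves appreciably on the recommendations, even if it is given everything the loop is guaranteed to find.

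We also show that feedback can be decisive. In a chain of overlapping target sets, the targets of one TF suffice for the loop to reconstruct the whole network. In the same model, polynomials of degree up to a small power of the number of genes learn essentially nothing about distant TFs.

## 1 Introduction

A GRN records which genes each TF controls. The target set of a TF is called its regulon. Since TF activity is hard to measure, Network Component Analysis (NCA) [2] treats it as hidden and explains expression as the product of a sparse network and an activity matrix. Methods built on NCA, including Inferelator [3] and NetREX [4], need a prior network to estimate the activities. Available priors are incomplete, and many TFs have no binding data at all.

Wang et al. [1] addressed this with NetREX-CF, which couples NCA to Collaborative Filtering [5]. In yeast, the coupled method ranks edges missing from every prior better than either component does. Their mathematical analysis concerns convergence of the optimizer to a critical point. It leaves open when the recovered edges are correct, how good the prior must be, and whether feedback achieves anything that a single pass cannot.

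The closest theory concerns special cases. With one TF and no prior, the problem is sparse Principal Component Analysis (PCA). There, known efficient methods need many more samples than exhaustive search [6], and reductions from planted clique support this gap [7, 8]. Extensions treat structured supports [9] and several components with disjoint supports [10]. With one regulator per gene and a uniform prior, the problem is close to Gaussian mixture clustering, whose low-degree thresholds were studied by Even, Giraud and Verzelen [11] and Carpentier and Verzelen [12]. In a GRN, regulons overlap and the prior differs from gene to gene, so recovering one regulon changes the difficulty of the others.

This work determines the effect of that interaction. A single quantity governs it: the reduction in squared loss achieved by predicting a regulon from what is already known. Above a threshold, we show that expression data turns the prediction into the exact regulon, which then improves the predictions for other TFs. Below nearly the same threshold, low-degree polynomials of the expression data leave the prediction essentially unchanged. The lower bound holds for every prior under which genes are independent, with arbitrary dependence among the regulators of a gene. It is a theorem about polynomials and only evidence about general efficient algorithms.

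Recovery that spreads from a seed is familiar from spatially coupled codes [14], percolation graph matching [15] and staircase learning [16]. Our lower bound starts from the cumulant inequality of Schramm and Wein [13]. The new ingredients are a confirmation step that is exact despite overlapping and stronger regulons, and a cumulant estimate that depends on the prior through the same quantity as the algorithm.

## 2 Recommend and Confirm - Method Overview

There are $n$ genes, $m\le n$ TFs and $l$ experiments, with $n$ large. The network is $B\in\{0,1\}^{n\times m}$. Gene $i$ has regulators $T_i=\{j:B_{ij}=1\}$. TF $j$ has regulon $N_j=\{i:B_{ij}=1\}$, whose indicator vector is the column $B_j$. We observe

$$E=\sqrt\rho\,SA+Z\in\mathbb R^{n\times l},\qquad G=\sqrt\rho\,A+Z'\in\mathbb R^{m\times l}.\tag{1}$$

Here $E$ is gene expression, $S$ is the weighted network and $A$ is TF activity. Row $j$ of $G$ is a readout of TF $j$, such as its own transcript. It is as weak as a single target gene, and it lets us attach a TF name to a regulon.

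**Assumption 1.**

1. The entries of $A$, $Z$ and $Z'$ are independent standard Gaussians.
2. $S_{ij}=B_{ij}\xi_{ij}$, where the $\xi_{ij}$ are independent and symmetric, with $1\le|\xi_{ij}|\le2$.
3. Every gene has at most $k$ regulators.
4. The arrays $A,Z,Z',\xi$ are independent of each other and of the pair consisting of $B$ and the prior.

The prior may contain any information about $B$, with missing and false edges. In particular, it contains the complete regulons of a set $K_0$ of TFs, which may be empty.

We study the weak-signal range $1/\rho\ll l\ll1/\rho^2$. Below it, an edge cannot be tested even when $A$ is known. Above it, correlating genes with readouts already reveals the edges.

**Recommendation.** A *recommender* is a deterministic rule that receives the prior and the regulons of a set $K$ of confirmed TFs. It returns pairs $(j,v)$, where $v\in\mathbb R^n$ scores the genes as targets of $j$. Its *range* is the number of distinct pairs it returns, over all $K$, when it is given true regulons. The *gain* of $v\neq0$ for $j$ is

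$$\operatorname{gain}_j(v)=|N_j|-\min_{\theta\ge0}\|B_j-\theta v\|^2=\frac{\max(\langle B_j,v\rangle,0)^2}{\|v\|^2},\tag{2}$$

and the zero vector has gain zero. A list of $c$ genes containing $h$ true targets has gain $h^2/c$.

**Confirmation.** Given $(j,v)$, we estimate the activity of $j$ from the top-ranked genes and test the estimate against the readouts. If it passes, we use it to classify all $n$ genes, including those that were not recommended. The two steps alternate until nothing new is confirmed (Algorithm 1 in Section 4).

To describe the best possible recommendations, we view the prior as a distribution.

**Assumption 2.** Given the prior information other than the regulons of $K_0$, the sets $T_1,\dots,T_n$ are independent, with arbitrary laws $\pi_1,\dots,\pi_n$. Probabilities are conditional on that information.

This includes latent feature models in which TF features are fixed and genes draw their features independently. For a set $K$ of TFs, define

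$$w_{ij}(K)=\Pr(j\in T_i\mid T_i\cap K),\qquad I_j(K)=\sum_i\mathbb E\,w_{ij}(K)^2.\tag{3}$$

Thus $I_j(K)$ is the expected reduction in squared loss achieved by the best prediction of $B_j$ from the regulons of $K$. The *bottleneck* of TF $j$ is

$$\tau_j=\min_{K\supseteq K_0,\ j\notin K}\ \max_{r\notin K}I_r(K),\tag{4}$$

with $\tau_j=\infty$ for $j\in K_0$. Among all states of knowledge that exclude $j$, the formula picks the one whose easiest next step is hardest.

## 3 Results

The first theorem holds for a fixed network and any recommender, accurate or not. Below, $C_1$ and $C_2$ are absolute constants. Given a bound $M$ on the range of the recommender, put

$$L=\log(nM),\qquad\Lambda=(C_1k)^{20}L^2,\qquad\tau^*=\frac{\Lambda}{l\rho^2}.$$

We have not optimized the exponents.

**Theorem 1 (exact confirmation).** *Fix the network and the prior, and let Assumption 1 hold. Suppose that*

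$$l\rho\ge\Lambda,\qquad l\rho^2\le1,\tag{5}$$

*and that*

$$\max_j|N_j|\le l\quad\text{or}\quad m\le(l\rho)^2/\Lambda.\tag{6}$$

*With probability at least $1-n^{-10}$, Algorithm 1 has both of the following properties.*

*(i) Every regulon it records is exactly correct, including the signs of the edges.*

*(ii) If it stops with confirmed set $\hat K$, then every pair $(j,v)$ recommended for $\hat K$ with $j\notin\hat K$ has $\operatorname{gain}_j(v)<\tau^*$.*

*It runs for at most $m+1$ rounds and processes each pair in time polynomial in $n$ and $l$.*

The second theorem says how far the feedback goes.

**Theorem 2 (the reach of a prior).** *Let Assumptions 1 and 2 hold.*

*(a) Take $M=m^2$. Suppose that (5) holds, and that $\max_j\mathbb E|N_j|\le l/2$ or $m\le(l\rho)^2/\Lambda$. There is a recommender, built from the laws $\pi_i$, with which Algorithm 1 exactly recovers every regulon with $\tau_j\ge8\tau^*$, with probability at least $1-n^{-9}$. The total time is polynomial when the laws are given as explicit tables.*

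*(b) Let $D\ge1$ and $0<\varepsilon\le1$, and suppose that*

$$\sigma:=\frac{\varepsilon}{C_2k^2D^{24}\,l\rho^2}\ge\log n.$$

*Let $K=\{r:\tau_r\ge\sigma\}$ and $w_{ij}=w_{ij}(K)$. Let $\mathcal F$ consist of the prior and the regulons, edge weights and activities of all TFs in $K$. With probability at least $1-n^{-10}$ over $\mathcal F$, the following holds for every gene $i$ and every $j\notin K$. Each polynomial $f$ of degree at most $D$ in $(E,G)$, with coefficients depending arbitrarily on $\mathcal F$, satisfies*

$$\mathbb E\big[(f-B_{ij})^2\mid\mathcal F\big]\ge w_{ij}(1-w_{ij})-\varepsilon w_{ij}^2.\tag{7}$$

The term $w_{ij}(1-w_{ij})$ is the error of the best recommendation that ignores expression. The proof also shows that the errors in (7), summed over genes, are at least $\mathbb E[|N_j|\mid\mathcal F]-40\sigma$. For a regulon much larger than $\sigma$, this is essentially the error of reporting no edges.

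When $k$ and $D$ are polylogarithmic and $\varepsilon$ is constant, $\sigma$ and $8\tau^*$ differ by a polylogarithmic factor. Within the stated range, the critical number of experiments for TF $j$ is therefore

$$l_j\approx\frac1{\rho^2\tau_j}.\tag{8}$$

Table 1 evaluates (8) in simple cases. Its first and last rows agree with the known spectral thresholds for sparse PCA and clustering [8, 11].

**Table 1:** Critical number of experiments, up to polylogarithmic factors, when it lies in the range of Theorem 2.

| Setting | $\tau_j$ | $l_j$ |
|---|---|---|
| One TF, each gene a target with probability $d/n$ | $d^2/n$ | $n/(\rho d)^2$ |
| The same, plus $s\le n/2$ known targets | $\approx s+d^2/n$ | $1/(\rho^2(s+d^2/n))$ |
| One TF, targets confined to a list of $c$ genes with precision $p$ | $cp^2$ | $1/(\rho^2cp^2)$ |
| One uniformly random regulator per gene | $n/m^2$ | $m^2/(\rho^2n)$ |

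Theorem 2(a) uses the laws $\pi_i$. In modular networks a simple rule does almost as well without them. For every unconfirmed TF, the *neighborhood recommender* offers the list of all genes and each group of genes sharing the same nonempty set of confirmed regulators.

**Corollary 1 (unknown law).** *Let Assumption 1 hold, and let the prior consist of the regulons of $K_0$. Let the $T_i$ be independent with a common unknown law $\pi$. Suppose that $\pi(\emptyset)\ge1/2$ and that each TF belongs to at most $\Delta$ sets in the support of $\pi$. Take $M=m(m2^\Delta+1)$, and assume (5) and the size condition of Theorem 2(a). With probability at least $1-n^{-9}$, Algorithm 1 with the neighborhood recommender recovers, in polynomial time, every regulon with $\tau_j\ge16\Delta\tau^*$.*

To isolate the role of feedback, consider the *chain model*. It has modules $q=1,\dots,m-1$, and module $q$ is regulated by TFs $q$ and $q+1$. Each gene joins each module independently with probability $d/n$. The prior is the regulon $N_1$ alone. Weights, activities and noise follow Assumption 1.

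**Theorem 3 (one regulon suffices, with feedback).** *Fix $\gamma>0$. In the chain model, suppose that*

$$l\rho\ge n^\gamma,\quad l\rho^2\le n^{-\gamma},\quad l\rho^2d\ge n^\gamma,\quad d\le\min(l/4,\sqrt n),\quad m\le n/d.$$

*(a) If each confirmed regulon is recommended to every other TF, Algorithm 1 recovers all of $B$ in polynomial time with probability $1-o(1)$.*

*(b) Let $D\le n^{\gamma/27}$, $j\ge D+3$ and $w=\Pr(B_{ij}=1)$. Every polynomial $f$ of degree at most $D$ in $(E,G)$, with coefficients depending arbitrarily on the prior, satisfies $\mathbb E(f-B_{ij})^2\ge w(1-w)-o(w^2)$. Without the prior, this holds for every $j$.*

For example, take $\rho=n^{-0.35}$, $l=n^{0.5}$, $d=n^{0.3}$ and $m=n^{0.7}$, so that there are far fewer experiments than TFs. The prior is independent of all regulons beyond the second, and a low-degree estimator fails on all but a vanishing fraction of the TFs. The loop recovers every edge.

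Theorem 3 also shows that low-degree bounds can miss information that travels through many steps, as is known for reconstruction on trees [17]. This is why Theorem 2(b) gives the estimator all of $K$ in advance.

## 4 Method Details

### 4.1 Estimating a TF Activity

We first make two copies of the data by Gaussian cloning [18]. For a fresh standard Gaussian matrix $Z^*$, put $E^\pm=(E\pm Z^*)/\sqrt2$, and define $G^\pm$ in the same way. Both copies follow (1) with $\rho/2$ in place of $\rho$, and their noises are independent.

Given a TF $j$, a list $J$ of genes and a dimension $H$, let $X$ consist of the rows $J$ of $E^+$. Let $g\in\mathbb R^l$ be row $j$ of $G^+$. We use two estimators $b\in\mathbb R^l$ of the activity.

**Estimator I.** Let $P$ project onto the top $H+1$ eigenvectors of $X^TX$, and put $b=Pg$. This is the usual spectral projection from mixture clustering [11]. It works when the list determines the activity accurately.

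**Estimator II.** Take three disjoint blocks of $l'=\lfloor l/3\rfloor$ experiments, with data $X_1,X_2,X_3$. Let $U$ hold the top $H$ orthonormal eigenvectors of $X_1X_1^T$. On block 2, regress $g$ on the features $U^TX_2$ by least squares, obtaining coefficients $\hat v$. Put $b=X_3^TU\hat v$ on block 3 and $b=0$ elsewhere. This works even when the list is only weakly correlated with the activity. The regression removes stronger TFs acting on the same genes.

### 4.2 The Algorithm

Put $\lambda=7\sqrt L$. Ties are broken by index, and undefined or zero estimates are skipped.

**Algorithm 1:** Recommend and confirm.

```
Initialization: K = K_0; form (E+, G+) and (E-, G-).
repeat
    for each pair (j, v) recommended for K with j not in K do
        for c = 1..n, H = 1..m, and each of Estimators I and II do
            J = the c genes with the largest scores v_i
            u = b / ||b||, where b is the estimate for (j, J, H)
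            y = (G-) u,   z = (E-) u
            if |y_j| >= 40kλ and |y_r| <= |y_j|/(40k) for all r != j then
                record N_j = { i : |z_i| >= |y_j|/2 },
                with edge signs sign(z_i y_j)
    add all recorded TFs to K
until K does not grow
```

The test checks that $u$ follows TF $j$ and no other TF. An estimate that passes yields the exact regulon, however poor the list was. Because the outputs are exact, errors do not accumulate and the same data can be reused in every round. The proof of Theorem 1 is in Supplementary Material B, the cumulant bound is in C, and the remaining results are derived in D.

## 5 Conclusions

In this model, the value of a prior is measured by the bottleneck (4). It depends on how regulons predict one another, so a prior covering a vanishing fraction of the edges can be enough for the entire network. Alternating recommendation and confirmation attains this value, and low-degree estimators cannot go substantially further. These results support the architecture of NetREX-CF, although they do not analyze its particular objective or optimizer.

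The proofs use independent activities, symmetric edge weights and a readout for every TF, and their constants are far from practical. When (6) fails, the lower bound remains valid but we do not claim that it is attained. In the analogous range for clustering, a higher low-degree barrier can appear [12].

# Supplementary Materials

## A Preliminaries

### A.1 Concentration

We write $\lesssim$, $\gtrsim$ and $O(\cdot)$ for bounds with absolute constants. Besides Chernoff and Gaussian tail bounds, we use the following standard facts [19]. For $l,l'\ge20L$, each holds except with probability $O(e^{-20L})$.

**(G1)** If $W$ is a $c\times l$ standard Gaussian matrix and $\Theta\succeq0$ is fixed, then
$$\|W^T\Theta W-(\operatorname{tr}\Theta)I\|\lesssim\sqrt l\,\|\Theta\|_F+l\|\Theta\|.$$
This is the Hanson–Wright inequality applied to a $1/4$-net of the unit sphere in $\mathbb R^l$.

**(G2)** Let $\hat\Sigma$ be the second-moment matrix of $l'\ge p+L$ independent samples from $N(0,\Sigma)$ in $\mathbb R^p$. Then $(1-\epsilon)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma$ with $\epsilon\lesssim\sqrt{(p+L)/l'}$.

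**(G3)** For $l'$ independent copies of a centered Gaussian pair with standard deviations $s_1,s_2$, the average product differs from its mean by $O(s_1s_2\sqrt{L/l'})$.

### A.2 Low-degree estimation

We use [13, Fact 1.1, Theorem 2.2 and Section 2.5]. Suppose we observe $Y=X+Z$, where $Z$ is a standard Gaussian vector independent of $(x,X)$, and all moments are finite. Then every polynomial $f$ of degree at most $D$ satisfies

$$\mathbb E(f(Y)-x)^2\ge\operatorname{Var}(x)-\mathcal K_D,\qquad
\mathcal K_D=\sum_{p=1}^D\frac1{p!}\sum_{e_1,\dots,e_p}\kappa(x,X_{e_1},\dots,X_{e_p})^2,\tag{9}$$

where $\kappa$ is the joint cumulant. The statement in [13] takes $x$ to be a function of $X$. The general case follows because replacing $x$ by $\mathbb E[x\mid X]$ changes neither $\mathbb E[xf(Y)]$ nor the cumulants.

Joint cumulants are multilinear, and they vanish when their arguments split into two nonempty independent families.

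### A.3 Closed sets

Call $K\supseteq K_0$ *closed at level* $\tau$ if $I_r(K)<\tau$ for all $r\notin K$.

**Lemma 1.** *The iteration $K_{t+1}=K_t\cup\{r:I_r(K_t)\ge\tau\}$ stabilizes at $\{j:\tau_j\ge\tau\}$. This is the smallest closed set at level $\tau$.*

*Proof.* By Jensen's inequality, $I_r(K)$ is nondecreasing in $K$. By induction, each $K_t$ therefore lies in every closed set, and the limit is itself closed. By (4), $\tau_j\ge\tau$ holds exactly when no closed set omits $j$. □

## B Analysis of the Algorithm

### B.1 From scores to lists

**Lemma 2.** *For some $c$, the $c$ highest-scoring genes contain $h$ targets of $j$ with $h^2/c\ge\operatorname{gain}_j(v)/(1+\log n)$.*

*Proof.* Sort the genes by decreasing score. Replace negative scores by zero, which cannot decrease the gain, and put $v_{n+1}=0$. Let $h_c$ count the targets among the first $c$ genes, and let $Q=\max_ch_c^2/c$. Summation by parts and Cauchy–Schwarz give

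$$\langle B_j,v\rangle=\sum_ch_c(v_c-v_{c+1})\le\sqrt Q\sum_cv_c(\sqrt c-\sqrt{c-1})\le\sqrt{Q(1+\log n)}\,\|v\|.\qquad\square$$

### B.2 From lists to activities

In the rest of Section B, $\rho$ denotes the halved strength after cloning. Put $\delta=1/(C_0k)$, where $C_0$ is a sufficiently large absolute constant. Implied constants do not depend on $C_0$.

**Proposition 1.** *Fix a list $J$ of $c$ genes containing $h$ targets of $j$. Put $\Lambda_0=\delta^{-20}L$, and suppose that*

$$l\rho\ge\Lambda_0,\quad l\rho^2\le1,\quad\frac{l\rho^2h^2}{c}\ge\Lambda_0,\quad\min\Big(m,\frac ch\Big)\le\frac{(l\rho)^2}{\Lambda_0}.\tag{10}$$

*Except with probability $O(ne^{-20L})$, one of the two estimators, for some $H\le m$, gives a unit vector $u$ such that $\beta=\sqrt\rho\,Au$ satisfies*

$$|\beta_j|\ge\delta^{-2}\sqrt L,\qquad|\beta_r|\lesssim\delta|\beta_j|\quad(r\ne j).\tag{11}$$

*Proof.* Restrict $S$ to the rows in $J$. Let $s$ be its column $j$, and let $S_-$ consist of the other columns. Then $h\le\|s\|^2\le4h$ and $\|S\|_F^2\le4kc$. Write $a_r\in\mathbb R^l$ for row $r$ of $A$. Conditions (10) imply $\rho\le1$ and $c\ge h\ge h^2/c\ge\Lambda_0$.

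The vector $S_-^Ts$ is a sum of $h$ vectors of norm at most $4\sqrt k$ with independent random signs. By the vector Hoeffding inequality [20], its norm is $O(\sqrt{khL})$. Hence

$$\|S_-^Ts\|\le\delta^5h.\tag{12}$$

Choose

$$t=\delta^5\rho h,\qquad H=\min\Big(m,\Big\lceil\frac{4kc}{\delta^5h}\Big\rceil\Big).$$

Then $H\le c$ and $H\le\delta^{-6}\min(m,c/h)$. By the rank and trace bounds, each of $\rho SS^T$ and $\rho S_-S_-^T$ has at most $H$ eigenvalues above $t$.

**Case 1: $\rho h\ge\delta^{-4}$.** We use Estimator I. By (10),

$$H\le\delta^{14}(l\rho)^2/L\le\delta^{14}l.\tag{13}$$

Write $X=\sqrt\rho\,sa_j^T+Y$. The columns of $Y$ are independent Gaussians with covariance $\Sigma=I+\rho S_-S_-^T$, so $Y=\Sigma^{1/2}W$ with $W$ standard Gaussian.

Split $\Sigma=\Theta_1+\Theta_2$, where $\Theta_1$ is the spectral part of $\rho S_-S_-^T$ above $t$. Then $\operatorname{rank}\Theta_1\le H$. The remaining eigenvalues of $\rho S_-S_-^T$ have squared sum at most $\min(mt^2,4k\rho ct)\le Ht^2$. Therefore

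$$\|\Theta_2\|\le1+t,\qquad\|\Theta_2\|_F\le\sqrt c+t\sqrt H.$$

By (G1), (10) and (13),

$$\|W^T\Theta_2W-(\operatorname{tr}\Theta_2)I\|\lesssim\sqrt{lc}+t\sqrt{lH}+l(1+t)\lesssim\delta^2\rho hl.$$

The vector $Y^Ts$ is isotropic Gaussian with coordinate variance $\|s\|^2+\rho\|S_-^Ts\|^2$. By (12), the cross terms of $X^TX$ have norm at most

$$2\sqrt\rho\,\|a_j\|\|Y^Ts\|\lesssim l(\sqrt{\rho h}+t)\lesssim\delta^2\rho hl.$$

Consequently

$$X^TX=\rho\|s\|^2a_ja_j^T+W^T\Theta_1W+(\operatorname{tr}\Theta_2)I+R,\qquad\|R\|\lesssim\delta^2\rho hl.$$

The first two terms are positive semidefinite and have total rank at most $H+1$. So the $(H+2)$-th eigenvalue of $X^TX$ is at most $\operatorname{tr}\Theta_2+\|R\|$. Any unit vector $q$ with $Pq=0$ then satisfies $\rho h\langle a_j,q\rangle^2\le2\|R\|$, which gives

$$\|(I-P)a_j\|\lesssim\delta\sqrt l.$$

Now $g=\sqrt\rho\,a_j+\zeta$, where $\zeta$ is standard Gaussian and independent of $(P,A)$. For every $r$, (G3) and $l\rho\ge\Lambda_0$ give

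$$\langle a_r,b\rangle=\sqrt\rho\,\langle a_r,a_j\rangle-\sqrt\rho\,\langle a_r,(I-P)a_j\rangle+\langle Pa_r,\zeta\rangle=\sqrt\rho\,l\,\big(\mathbf 1_{r=j}+O(\delta)\big).$$

Also $\|b\|\lesssim\sqrt{\rho l}+\sqrt{H+L}$. By (10) and (13),

$$|\beta_j|\gtrsim\min\Big(\sqrt{\rho l},\frac{\rho l}{\sqrt{H+L}}\Big)\gtrsim\delta^{-7}\sqrt L.$$

This proves (11) in Case 1.

**Case 2: $\rho h<\delta^{-4}$.** We use Estimator II. Put $\phi=\min(1,\rho h)\ge\delta^4\rho h$. From (10) and $H\le\delta^{-6}c/h$,

$$t\le\delta\phi,\qquad\sqrt{cL/l}\le\delta^{10}\rho h\le\delta^6\phi,\qquad l\rho\phi\ge\delta^{-16}Lc/h\ge H+L.\tag{14}$$

*Block 1.* Apply (G2) to $\Sigma=I+\rho SS^T$ and $\hat\Sigma=X_1X_1^T/l'$. By (14) we may take $\epsilon\le\min(t,1/2)$. The $(H+1)$-th eigenvalue of $\hat\Sigma$, if there is one, is at most $(1+\epsilon)(1+t)$. So every unit vector $q$ with $U^Tq=0$ satisfies

$$(1-\epsilon)(1+\rho\|S^Tq\|^2)\le(1+\epsilon)(1+t).$$

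It follows that $\rho\|(I-UU^T)S\|^2\le4\epsilon+3t\le7t$.

Define

$$F=\sqrt\rho\,U^TS,\qquad\Psi=I+FF^T,\qquad\Gamma=F^T\Psi^{-1}F=I-(I+F^TF)^{-1}.$$

Let $Q$ be $\rho S^TS$ with the off-diagonal entries of row and column $j$ set to zero. Then $Q\succeq0$, and (12) gives $\|F^TF-Q\|\le8t$. By the resolvent identity, $\Gamma$ is within $8t\le8\delta\phi$ of $I-(I+Q)^{-1}$ in operator norm. Column $j$ of the latter matrix is $\frac{\rho\|s\|^2}{1+\rho\|s\|^2}e_j$. Using also $\Gamma\preceq F^TF$, we obtain

$$\phi/3\le\Gamma_{jj}\le5\phi,\qquad|\Gamma_{rj}|\le8\delta\phi\ \ (r\ne j),\qquad\Gamma_{rr}\le4\rho c\ \ (\text{all }r).\tag{15}$$

*Block 2.* Condition on $U$. In a fresh experiment with activity vector $\alpha$, the feature vector is $F\alpha$ plus standard Gaussian noise, so its covariance is $\Psi$. The population regression coefficient of the readout is $v^\circ=\sqrt\rho\,\Psi^{-1}Fe_j$. The residual is independent of the features and has variance at most $2$.

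By (G2), the Gram matrix of the design is at least $l'\Psi/2$. Given the design, $\hat v-v^\circ$ is therefore a centered Gaussian vector with covariance at most $(4/l')\Psi^{-1}$. Coordinate $r$ of $F^T(\hat v-v^\circ)$ has variance $O(\Gamma_{rr}/l)$, so its size is $O(\sqrt{\rho cL/l})=O(\delta\sqrt\rho\,\phi)$. Since $F^Tv^\circ=\sqrt\rho\,\Gamma e_j$, (14) and (15) give

$$(F^T\hat v)_r=\sqrt\rho\,\big(\Gamma_{rj}+O(\delta\phi)\big),\qquad\hat v^T\Psi\hat v\lesssim\rho\Gamma_{jj}+\frac{H+L}l\lesssim\rho\phi.$$

*Block 3.* Condition also on $\hat v$. The entries of $b$ on this block are independent Gaussians of variance $\hat v^T\Psi\hat v$. Their covariance with the activity of $r$ is $(F^T\hat v)_r$. The sampling error in (G3) is $O(\sqrt{\rho\phi L/l})$, which is $O(\delta\sqrt\rho\,\phi)$ by (14). Thus

$$\langle a_r,b\rangle=l'\sqrt\rho\,\big(\Gamma_{rj}+O(\delta\phi)\big),\qquad\|b\|^2\lesssim l\rho\phi.$$

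By (14) and (15), $|\beta_j|\gtrsim\sqrt{l\rho\phi}\ge\delta^{-8}\sqrt L$ and $|\beta_r|\lesssim\delta|\beta_j|$ for $r\ne j$.

Each case used $O(n)$ concentration events. □

### B.3 Proof of Theorem 1

Consider the at most $M$ pairs that the recommender can return when given true regulons, together with all choices of $c$, $H$ and estimator. Call these the *ideal trials*. Their lists are fixed, and their vectors $u$ are independent of the noise in $(E^-,G^-)$. By a union bound, except with probability $O(Mn^3e^{-20L})$, every ideal trial satisfies

$$\|y-\beta\|_\infty\le\lambda,\qquad\|z-S\beta\|_\infty\le\lambda,\tag{16}$$

where $\beta=\sqrt\rho\,Au$ and $S$ is again the full matrix.

**An ideal trial that passes is correct.** Passing and (16) imply $|\beta_r|\le|y_j|/(20k)$ for $r\ne j$. They also imply that $\beta_j$ has the sign of $y_j$ and that $|\beta_j|\ge\frac{39}{40}|y_j|$. For every gene,

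$$|z_i-S_{ij}\beta_j|\le2k\cdot\frac{|y_j|}{20k}+\frac{|y_j|}{40}=\frac{|y_j|}8.$$

Since $S_{ij}$ is zero or has magnitude at least one, thresholding at $|y_j|/2$ returns $N_j$ with the correct signs.

**A pair with gain at least $\tau^*$ has a trial that passes.** Choose $C_1$ so that $\Lambda\ge8L\Lambda_0$. Lemma 2 gives a list with $l\rho^2h^2/c\ge\Lambda_0$ for the halved $\rho$. If $|N_j|\le l$, then

$$\frac ch=\frac h{h^2/c}\le\frac{(l\rho)^2}{\Lambda_0}.$$

Otherwise (6) gives $m\le(l\rho)^2/\Lambda_0$. So (10) holds. For large $C_0$, Proposition 1 gives $|\beta_j|\ge200k\lambda$ and $|\beta_r|\le|\beta_j|/(200k)$ for $r\ne j$. By (16), the test passes. A union bound makes this hold for all such pairs, with total failure probability at most $n^{-10}$.

On these events, induction on the rounds shows that all confirmed regulons are true and that the algorithm performs only ideal trials. This proves (i). In the last round, every pair recommended for an unconfirmed TF is tried and none passes, which proves (ii). Every other round enlarges $K$. □

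## C The Low-Degree Bound

**Proposition 2.** *Let Assumption 1 hold, with $T_1,\dots,T_n$ independent. Put $w_{ir}=\Pr(r\in T_i)$ and*

$$\hat I=1+\max_r\sum_iw_{ir}^2,\qquad\chi=16k^2(D+1)^{24}\,l\rho^2\hat I.$$

*Suppose that $\chi\le1/2$. For estimating $x=B_{i_0j}$ from $(E,G)$, the sum in (9) satisfies $\mathcal K_D\le2\chi w_{i_0j}^2$.*

*Proof.* Multiply row $r$ of $A$ and column $r$ of $\xi$ by an independent random sign, for each $r$. This preserves their joint law and the product $SA$. We may therefore treat readout $r$ as an extra gene with regulator set $\{r\}$ and an independent weight $\pm1$. With these genes included, $\sum_iw_{ir}^2\le\hat I$ for every $r$.

Put $D_1=D+1$. The signal at gene $i$ and experiment $t$ is $\sqrt\rho\sum_rS_{ir}A_{rt}$. By multilinearity, the cumulant in (9) indexed by $(i_1,t_1),\dots,(i_p,t_p)$ is

$$\kappa_p(\mathbf i,\mathbf t)=\rho^{p/2}\sum_{r_1,\dots,r_p}\kappa\big(x,S_{i_1r_1}A_{r_1t_1},\dots,S_{i_pr_p}A_{r_pt_p}\big).\tag{17}$$

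We bound the $\ell_2$ norm of $\kappa_p$ over all $(\mathbf i,\mathbf t)$.

**Step 1: the nonzero terms.** By sign symmetry, a term vanishes unless each $\xi_{ir}$ and each $A_{rt}$ occurs an even number of times.

Form the bipartite graph on the genes $i_0,\dots,i_p$ and the TFs $r_1,\dots,r_p$, with edges $(i_e,r_e)$ for $1\le e\le p$. Variables in different components are independent, and $x$ depends only on $T_{i_0}$. So a term also vanishes unless this graph is connected.

In a nonzero term, $p$ is therefore even. There are at most $p/2$ distinct experiments, at most $p/2$ distinct TFs, and at most $p/2-1$ distinct genes other than $i_0$.

**Step 2: one term.** Let $\tilde T_i$ be the union of $D_1$ independent copies of $T_i$, independently over $i$. Then $|\tilde T_i|\le kD_1$ and $\Pr(r\in\tilde T_i)\le D_1w_{ir}$.

Expand the cumulant as a sum, over set partitions of its $p+1$ arguments, of products of moments. The absolute values of the coefficients sum to at most $D_1^{p+1}$. A block with $q$ factors of the form $S_{ir}A_{rt}$ has absolute moment at most $(2\sqrt p)^q$ times the probability that all network edges occurring in the block are present.

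Evaluate each block's probability on its own copy of the network. The product of these probabilities is then at most the probability that all the edges are present in the union. For $p\ge2$, the cumulant is thus at most

$$(2D_1^2)^p\,\Pr\big(j\in\tilde T_{i_0}\text{ and }r_e\in\tilde T_{i_e}\text{ for all }e\big)\tag{18}$$

in absolute value.

**Step 3: summing over genes and TFs.** Fix the patterns of equalities among $(i_0,\dots,i_p)$, among $(t_1,\dots,t_p)$ and among $(r_1,\dots,r_p)$. There are at most $D_1^{3p}$ choices. A choice determines the graph of Step 1, which we may assume is connected. Take a spanning tree rooted at $i_0$.

Distinct genes are independent, so the probability in (18) factors over the gene nodes. Discard the conditions belonging to edges outside the tree. Then extend the resulting nonnegative product to all assignments of genes and TFs to nodes, distinct or not. Both operations can only increase the bound.

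For a non-root gene node $\alpha$, let $\Phi_\alpha(r)$ be the product over its subtree when its parent is assigned TF $r$, summed over the TFs assigned inside the subtree. It is a function of the genes assigned to the subtree. If the subtree has $u_\alpha$ gene nodes and $s_\alpha$ TF nodes, we claim that

$$\|\Phi_\alpha(r)\|_2\le(D_1^2\hat I)^{u_\alpha/2}(kD_1)^{s_\alpha}\quad\text{for every }r.\tag{19}$$

We prove this by induction from the leaves. Let $\alpha$ have $q$ TF children, and assign gene $i$ to $\alpha$. Then

$$\Phi_\alpha(r)=\sum_{r_1,\dots,r_q}\Pr(r,r_1,\dots,r_q\in\tilde T_i)\prod_{b=1}^q\ \prod_{\alpha'\text{ child of the }b\text{-th TF}}\Phi_{\alpha'}(r_b).$$

The factors $\Phi_{\alpha'}$ depend on disjoint sets of gene indices, so the norm of their product is the product of their norms. These norms are bounded by induction, uniformly in $r_b$. Apply the triangle inequality and use

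$$\sum_{r_1,\dots,r_q}\Pr(r,r_1,\dots,r_q\in\tilde T_i)=\mathbb E\big[\mathbf 1_{r\in\tilde T_i}|\tilde T_i|^q\big]\le D_1w_{ir}(kD_1)^q.$$

Taking the $\ell_2$ norm over $i$ replaces $D_1w_{ir}$ by at most $(D_1^2\hat I)^{1/2}$. This proves (19).

At the root, the same calculation applies with $r=j$ and with $i=i_0$ fixed, so the factor $D_1w_{i_0j}$ remains. Finally, there are at most $l^{p/2}$ choices of experiments, which contribute $l^{p/4}$ to the norm.

**Step 4: the total.** The triangle inequality over patterns and the counts of Step 1 give

$$\|\kappa_p\|_2\le D_1^{3p}\rho^{p/2}(2D_1^2)^p\,l^{p/4}\cdot D_1w_{i_0j}\,(kD_1)^{p/2}(D_1^2\hat I)^{(p/2-1)/2}\le w_{i_0j}\,\chi^{p/4}.$$

Summing the squares over even $p\ge2$ gives $\mathcal K_D\le w_{i_0j}^2\chi/(1-\chi)\le2\chi w_{i_0j}^2$. □

## D Proofs of the Remaining Results

### D.1 Proof of Theorem 2

**(a)** Let $K_0\subseteq K_1\subseteq\cdots$ be the iteration of Lemma 1 at level $8\tau^*$. It depends only on the laws $\pi_i$ and stabilizes within $m$ steps. Given a confirmed set $K$, recommend $(j,w_{\cdot j}(K_t))$ for every $j$ and every $t<m$ with $K_t\subseteq K$. The range is at most $m^2$, and all these quantities can be computed from tables of the $\pi_i$ in polynomial time.

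Let $j\in K_{t+1}\setminus K_t$ and $v=w_{\cdot j}(K_t)$. Both $\langle B_j,v\rangle$ and $\|v\|^2$ are sums of independent variables in $[0,1]$, with the same mean $I_j(K_t)\ge8\Lambda$. By Chernoff bounds, with probability at least $1-n^{-10}$ the first is at least half this mean and the second is at most twice it, for all such $j$. Then

$$\operatorname{gain}_j(v)\ge I_j(K_t)/8\ge\tau^*.$$

Another Chernoff bound shows that (6) holds with probability at least $1-n^{-10}$. Condition on the network and apply Theorem 1. By its part (ii), $K_t\subseteq\hat K$ implies $K_{t+1}\subseteq\hat K$. Lemma 1 completes the proof.

**(b)** By Lemma 1, $K$ is a deterministic set that is closed at level $\sigma$. For $r\notin K$, the sum $\sum_iw_{ir}^2$ has independent terms in $[0,1]$ and mean below $\sigma$. It exceeds $20\sigma$ with probability at most $2^{-20\sigma}\le n^{-13}$. Assume that this happens for no $r\notin K$.

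Condition on $\mathcal F$, and subtract from $(E,G)$ the known contribution of the TFs in $K$. This shift preserves the degree of a polynomial. What remains is model (1) for the TFs outside $K$, together with some rows of pure noise. The regulator sets $T_i\setminus K$ are independent, with marginals $w_{ir}$.

In Proposition 2 we have $\hat I\le21\sigma$, so $\chi\le\varepsilon/2$ when $C_2$ is large. Inequality (9) now gives (7). Summing (7) over $i$ gives the bound $\mathbb E[|N_j|\mid\mathcal F]-40\sigma$ stated after the theorem. □

### D.2 Proof of Corollary 1

Every recommended list has the form $\{i:T_i\in\mathcal S\}$. The family $\mathcal S$ is either the whole support of $\pi$ or a subfamily of the at most $\Delta$ sets containing some TF. So the range is at most $M$. Each round uses at most $m(n+1)$ pairs, so the time is polynomial.

For such a family and a TF $j$, put

$$Q_j(\mathcal S)=\frac{n\Pr(T\in\mathcal S,\ j\in T)^2}{\Pr(T\in\mathcal S)},\qquad T\sim\pi.$$

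If $Q_j(\mathcal S)\ge8\tau^*$, the expected size of the list and its expected number of targets are both at least $8\Lambda$. By Chernoff bounds and a union bound over the $M$ choices, every such list has gain at least $\tau^*$, with probability at least $1-n^{-10}$.

For any $K$ and $j\notin K$,

$$I_j(K)=\sum_{R\subseteq K}\frac{n\Pr(T\cap K=R,\ j\in T)^2}{\Pr(T\cap K=R)},$$

where terms with zero denominator are omitted. At most $\Delta$ terms are nonzero. A term with $R\ne\emptyset$ is the value $Q_j$ of a recommended list. The term with $R=\emptyset$ is at most twice the value $Q_j$ of the list of all genes, since its denominator is at least $1/2$.

Thus $I_j(K)\ge16\Delta\tau^*$ implies that some list recommended for $K$ has gain at least $\tau^*$ for $j$. Condition (6) holds with high probability as in D.1. By Theorem 1, $\hat K$ is closed at level $16\Delta\tau^*$, and Lemma 1 applies. □

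### D.3 Proof of Theorem 3

**(a)** The hypotheses give $d\ge n^{2\gamma}$, and each gene joins at most one module on average. With probability $1-o(1)$:

- every gene has at most $k=O(\log n)$ regulators;
- every regulon has at most $3d\le l$ genes;
- $|N_j\cap N_{j+1}|\ge d/2$ for every $j<m$.

Condition on such a network. The range is at most $m^2$, so $\Lambda$ is polylogarithmic and (5) and (6) hold. The list $N_j$ has gain at least $d/12\ge\tau^*$ for TF $j+1$. By Theorem 1, $j\in\hat K$ implies $j+1\in\hat K$, and we start with $1\in\hat K$.

**(b)** Condition on the prior, which reveals only membership in module 1. Use (9) and expand the cumulants as in (17). A factor belonging to TF $r$ depends only on the weights and activity of $r$ and on membership in modules $r-1$ and $r$.

If $\{j,r_1,\dots,r_p\}$ is not an interval of integers, the arguments on the two sides of a gap are independent, and the term vanishes. So only TFs with $|r-j|\le D$ contribute. Since $j\ge D+3$, these TFs do not involve module 1.

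Hence $\mathcal K_D$ equals the corresponding sum for the unconditioned model containing only these TFs. That model has $k\le2D+1$ and $\hat I\le1+4d^2/n\le5$. In Proposition 2,

$$\chi=O(D^{26}n^{-\gamma})=o(1),$$

and (9) gives the claim. Without the prior there is no conditioning, and the same argument applies to every $j$. □
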